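# Turn-Based Games and Equilibrium Networks from Random Ownership Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Although turn-based games are a basic planning model in two-player reinforcement learning, no polynomial-time algorithm is known for them, even with deterministic transitions. In this study, an adversary fixes the graph, rewards, and discount, and independent coins decide only who owns each two-action state. We show that if no coin favors the minimizer, the value vector has exactly the distribution of the value vector of a random one-player problem. This identity yields an expected polynomial-time algorithm for deterministic discounted, mean-payoff, and parity games on every such graph and at every such bias. In particular, it solves random parity games of degree two, which were conjectured to be hard. The condition is sharp, because coins that may favor either player are as hard as the worst case. Moreover, we compute equilibria of norm-clipped ReLU networks with random neuron signs in expected polynomial time, for any depth and weight scale. For networks, every constant bias makes the problem PPAD-hard.

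## 1 Introduction

Planning in a turn-based Markov game [24, 28] and evaluating a ReLU equilibrium network [6, 13] both require a fixed point of a map built from linear operations, maxima, and minima. For games, strategy iteration is polynomial when the discount is fixed [21]. Quasi-polynomial algorithms are known for parity games [9] and, recently, for stochastic mean-payoff games [26]. For networks, the problem is PPAD-hard [14].

However, it is poorly understood whether hard instances are typical. Existing average-case and smoothed guarantees for games randomize the edges or the rewards [3, 25]. For random parity games, Combes and Touati [10] gave a polynomial algorithm at large degree and conjectured that degree two is hard. When only the owners are random, the known approximation schemes for the winning probability require a bounded number of priorities or unary weights [5].

In this study, we determine when random owners alone make deterministic two-action games tractable, and we apply the same counting method to networks. Tab. 1 gives an overview.

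**Distribution of the value.** If every coin is fair or favors the maximizer, the game has the same value distribution as a random Markov decision process (MDP) (Thm 4.1). This holds for arbitrary stochastic transitions.

**Deterministic games are solvable under one-sided biases.** With $n$ states and $m$ actions, a pivoting algorithm finds optimal strategies after at most $2mn(n+1)$ switches in expectation (Thm 5.1 and Cor 5.2). The bound does not involve the rewards, discount, or biases. The adversary may also give the maximizer any states outright, with any number of actions.

**Two-sided biases restore the worst case.** If coins may lean in both directions, an expected polynomial algorithm would solve all games (Thm 5.3). Together, these results give a dichotomy for deterministic two-action games.

**Equilibria of ReLU networks.** With uniformly random neuron signs, an equilibrium is found after visiting $O(nd)$ activation patterns in expectation, for $n$ neurons in dimension $d$ (Thm 5.4). No contraction or monotonicity is required.

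*Table 1: Expected complexity. The entry marked † can also be derived from known results (cf. Sec. 4.1).*

| Coins | Deterministic games | Stochastic games | ReLU equilibria |
|---|---|---|---|
| Fair | polynomial† | polynomial† | polynomial |
| One-sided | polynomial | open; value can be sampled efficiently | PPAD-hard |
| Two-sided | as hard as worst case | as hard as worst case | PPAD-hard |

## 2 Related work

**Random games.** Allamigeon, Benchimol, and Gaubert [3] solve deterministic mean-payoff games in expected polynomial time when the distribution is invariant under reversing the arcs at a node. Loff and Skomra [25] prove smoothed bounds for deterministic games on ergodic graphs with perturbed rewards. Bahmani et al. [5] study owners chosen by independent coins. We require no randomness in the edges or rewards, no ergodicity, and no restriction on the priorities or weights.

**Sign-invariant analysis.** Haimovich [18], Adler and Megiddo [1], and Todd [30] bounded the average number of pivots in linear programming and linear complementarity by averaging over sign changes. Our counting arguments build on this idea. Games can be written as complementarity problems [16, 20], and our game algorithm is a version of Cottle–Dantzig pivoting [12], which was applied to games in [15]. Bounding breakpoints by the number of possible slopes is classical for parametric shortest paths [23].

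**Equilibrium networks.** Guarantees for equilibrium solvers usually assume contraction [13] or monotonicity [31], and plain iteration loses stability at large initialization variance [2]. Sign symmetry of ReLU gates at a fixed input was used in [19]. A representation of ReLU networks as games appears in [17].

## 3 Preliminaries

### 3.1 Setting

An *arena* has states $[n]:=\{1,\dots,n\}$ and $m$ actions, partitioned into nonempty sets $A_1,\dots,A_n$. Action $a$ has a reward $r_a\in\mathbb R$ and a nonnegative row vector $P_a$ whose sum is at most one. The missing mass is the probability of stopping. We write $Q_a(v):=r_a+P_av$.

A *profile* $\sigma$ selects $\sigma_i\in A_i$ for each state. We assume that every resulting matrix $P_\sigma$ has spectral radius below one, and set $v^\sigma:=(I-P_\sigma)^{-1}r_\sigma$. This includes discounted games and stopping simple stochastic games [11]. The arena is *deterministic discounted* if there is $\gamma\in(0,1)$ such that every $P_a$ is $\gamma$ times a coordinate vector.

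State $i$ belongs to Max if $s_i=1$ and to Min if $s_i=-1$. The owners are drawn independently after the arena is fixed, with $p_i:=\mathbb P[s_i=1]$. The algorithm receives the arena and the realized owners.

**Definition 3.1 (Coins).** The coins are *one-sided* if $p_i\ge1/2$ for every $i$ and $p_i=1$ whenever $|A_i|\ge3$. They are *fair* if $|A_i|\le2$ and $p_i=1/2$ for every $i$.

Negating the rewards exchanges the players, so all results also hold for coins that lean toward Min.

### 3.2 Background

**Bellman equation.** The value vector $v$ is the unique fixed point of

$$
(Tv)_i:=\begin{cases}\max_{a\in A_i}Q_a(v)&(s_i=1),\\ \min_{a\in A_i}Q_a(v)&(s_i=-1).\end{cases}\tag{1}
$$

The operator $T$ is monotone and contracts the maximum norm weighted by the largest expected duration of play [11, 28]. Hence $Tw\ge w$ implies $v\ge Tw$, and likewise with the inequalities reversed.

A profile is *optimal* if $v^\sigma=v$, or equivalently if $Q_{\sigma_i}(v)=v_i$ for every $i$. The *slack* of $b\in A_j$ is $\Delta_b^\sigma:=Q_b(v^\sigma)-v_j^\sigma$. Thus, $\sigma$ is optimal exactly when $s_j\Delta_b^\sigma\le0$ for all $j$ and $b\in A_j$.

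**Other objectives.** For a stochastic mean-payoff game with rational data of bit length $L$, there is a discount $1-2^{-\mathrm{poly}(L)}$, depending only on $L$, at which every optimal profile is also mean-payoff optimal [4, 32]. Parity games reduce to mean-payoff games on the same graph by using rewards $(-n)^{\text{priority}}$ [22]. Neither reduction depends on the owners.

## 4 Theoretical framework

### 4.1 Limitations of existing sign-invariant approaches

In the complementarity formulation of a two-action game, changing an owner is a sign change [20]. The fair case therefore falls under Todd's model [30], and we do not claim the quadratic pivot bound for that case as new. That analysis has two limitations.

**Uniform signs.** For any fixed bias $p>1/2$, the typical ownerships have exponentially small probability under fair coins. A uniform average gives no polynomial bound on them.

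**Termination without a solution.** For a general complementarity problem, the pivoting path may end on an unbounded ray. A short path therefore need not produce an equilibrium of a network.

### 4.2 Proposed framework

For one-sided coins, we define the *reference MDP* as follows. Independently at each two-action state $i$, keep

- only the first action with probability $1-p_i$,
- only the second action with probability $1-p_i$,
- both actions with probability $2p_i-1$.

All other states keep their actions, and every state belongs to Max.

**Theorem 4.1 (Distribution of the value).** *For every arena and all one-sided coins, the game and the reference MDP have identically distributed value vectors.*

Thus, the value distribution can be sampled by linear programming, even for stochastic games. For fair coins, the identity corresponds to the outmap bijection of unique sink orientations [29]. It also resembles the theorem on random-turn selection games in [27].

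To *puncture* state $i$, we replace its actions by one action that stops with reward $\tau\in\mathbb R$. Let $u(\tau)$ and $\bar u(\tau)$ be the values of the punctured game and its reference MDP. Each uses one draw of its coins for all $\tau$.

Call a state $j\ne i$ *tied at $w$* if two actions attain $\max_{a\in A_j}Q_a(w)$. Here, $A_j$ includes any action that the reference MDP has deleted. Define

$$
X:=\#\{(j,\tau):j\text{ is tied at }u(\tau)\},\qquad
\bar X:=\#\{(j,\tau):j\text{ is tied at }\bar u(\tau)\}.
$$

**Corollary 4.2 (Number of ties).** *For one-sided coins, $\mathbb E[X]=\mathbb E[\bar X]$.*

The functions $u$ and $\bar u$ generally have different distributions. The coordinates of $\bar u$ are convex, whereas those of $u$ can change slope exponentially often even in a deterministic game. Nevertheless, **the expected number of ties can be counted in the convex problem**.

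**Example.** Let $x_0$ be punctured, and let $y_0$ stop with reward zero. For $l\ge1$, both $x_l$ and $y_l$ choose between $x_{l-1}$ and $y_{l-1}$, without discounting. State $x_l$ has reward $-2^{-l}$ and belongs to Max. State $y_l$ has reward zero and belongs to Min with probability $\theta$.

The difference $w_l$ of their values is $|w_{l-1}|-2^{-l}$ if Min owns $y_l$, and $-2^{-l}$ otherwise. It has $2^l$ zeros if Min owns all of $y_1,\dots,y_l$, and none otherwise. The expected number is $(2\theta)^l$, so the threshold $1/2$ cannot be improved.

## 5 Analysis of games and networks

Proofs are deferred to Appxs. A–D.

### 5.1 Upper bounds on the number of switches

When $i$ is punctured, profile $\sigma$ has an affine value $u^\sigma(\tau)=u^\sigma(0)+\tau h^{\sigma,i}$, where $h_j^{\sigma,i}$ is the probability of reaching $i$ from $j$. Its slacks $\Delta_b^\sigma(\tau)$ are also affine. We continue to write $v^\sigma$ for its value in the unpunctured arena.

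The algorithm perturbs the rewards symbolically (Appx. B.1). It starts with one action per state and inserts the remaining actions in a fixed order. To insert $b\in A_i$, it proceeds as follows.

1. If $s_i\Delta_b^\sigma<0$, finish the insertion. Otherwise, set $\tau:=v_i^\sigma$, and then switch $\sigma_i$ to $b$.
2. Consider the functions $\Delta_c^\sigma(\cdot)$ for the available unused actions at states other than $i$. If none has a zero strictly between $\tau$ and $v_i^\sigma$, finish the insertion.
3. Move $\tau$ to the nearest such zero, switch to the corresponding action, and return to Step 2.

We measure an arena by its number of possible slopes:

$$
K:=\max_{i\in[n]}\ \#\{P_ah^{\sigma,i}:a\text{ an action},\ \sigma\text{ a profile}\}.\tag{2}
$$

**Theorem 5.1 (Number of switches).** *For one-sided coins, the algorithm always returns an optimal profile and makes at most $2mnK$ switches in expectation. For fair coins, the expectation is at most $n(n+1)/4$, regardless of $K$. Each insertion and each switch requires $O(mn^2)$ arithmetic operations, on numbers of polynomial length when the data are rational.*

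### 5.2 Deterministic games are solvable under one-sided biases

In a deterministic discounted arena, a profile either never reaches $i$ or reaches it in fewer than $n$ steps. Every slope in Eq. (2) therefore belongs to $\{0,\gamma,\dots,\gamma^n\}$, and $K\le n+1$. Combining this with Sec. 3.2 gives our main result.

**Corollary 5.2 (Deterministic games).** *Under one-sided coins, every deterministic discounted arena is solved with at most $2mn(n+1)$ switches in expectation. Deterministic mean-payoff and parity games are solved exactly in expected polynomial time.*

By conditioning on the graph and priorities, we obtain an expected polynomial algorithm for the degree-two random parity games of [10]. The same holds for any common bias $p\in[0,1]$.

### 5.3 Two-sided biases are as hard as the worst case

**Theorem 5.3 (Two-sided biases).** *Fix rational numbers $0\le q<1/2<p\le1$. Suppose that deterministic mean-payoff games can be solved in expected polynomial time on every arena with at most two actions per state, for every choice of $p_i\in\{q,p\}$. Then all deterministic mean-payoff games have a Las Vegas polynomial-time algorithm. The same implication holds for parity games and for stochastic mean-payoff games.*

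For example, take any deterministic two-action game and hand each Min state to Max independently with a fixed probability $\delta$. **For $\delta\ge1/2$, the resulting game is solvable in expected polynomial time. For $\delta<1/2$, the problem is as hard as the worst case.**

### 5.4 Equilibria of ReLU networks

Consider a feedforward network with $n$ neurons and arbitrary shortcuts:

$$
z=Ux+Wy+b,\qquad y_j=s_j\max(s_jz_j,0),\qquad f_s(x)=Cx+Vy+c.\tag{3}
$$

Here, $x,f_s(x)\in\mathbb R^d$, and $W$ is strictly lower triangular. Neuron $j$ computes $\max(z_j,0)$ or $\min(z_j,0)$ according to $s_j$. Let $\Pi(x):=x/\max(1,\|x\|_2)$. An *equilibrium* is a solution of $x=\Pi(f_s(x))$.

**Theorem 5.4 (Equilibria under fair signs).** *Fix any rational parameters of bit length $L$, and let $s$ be uniform on $\{\pm1\}^n$. A Las Vegas algorithm finds $x$ with $\|x-\Pi(f_s(x))\|_2\le2^{-k}$ in expected time $\mathrm{poly}(L,k)$. It visits at most $10nd+1$ activation patterns in expectation and tests $n$ neighbors of each.*

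The map $f_s$ is an ordinary ReLU network in which the incoming weights, bias, and outgoing weights of neuron $j$ are multiplied by $s_j$. Hence **the theorem covers every finite-precision initialization with independent symmetric parameters, at any variance**.

Unlike deterministic games, networks tolerate no constant bias.

**Proposition 5.5 (Biased signs).** *If the signs are independent with any fixed rational bias $p\ne1/2$, the same task is PPAD-hard under randomized reductions.*

## 6 Limitations

Randomly owned states must have at most two actions. With three actions, the maximum and minimum omit the middle one, and Thm 4.1 does not extend. For stochastic games with one-sided biases, $K$ can be exponential. We can sample their value distribution efficiently, but we do not obtain a polynomial algorithm for a given ownership. Finally, Thm 5.4 finds one equilibrium, which need not be unique or stable, and trained networks need not have sign-symmetric parameters.

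## 7 Conclusions

We showed that a game with one-sided random owners has the value distribution of a random MDP. This identity transfers the count of parametric ties to a convex problem. It yields an expected polynomial algorithm for deterministic games, and a matching reduction shows that the condition on the biases is sharp. A related count gives an expected polynomial algorithm for equilibria of sign-symmetric ReLU networks.

## A Derivation of the theorems in Sec. 4

First, we consider a single state.

**Lemma A.1.** *Let $A_j=\{a_0,a_1\}$, and fix the actions and owners of all other states. Let $v^0,v^1$ be the values when $j$ is restricted to $a_0,a_1$, respectively. Let $v^+,v^-$ be the values when it belongs to Max or Min. Then $\{v^+,v^-\}=\{v^0,v^1\}$ as multisets.*

*Proof.* Denote the restricted Bellman operators by $T^0$ and $T^1$. Suppose that $Q_{a_1}(v^0)\ge v_j^0$. Then $v^0$ solves Eq. (1) with $j$ owned by Min, so $v^-=v^0$. Moreover, $T^1v^0\ge v^0$, which gives $v^1\ge v^0$.

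If $Q_{a_0}(v^1)>v_j^1$, then $T^0v^1\ge v^1$, with strict inequality at $j$. This implies $v_j^0>v_j^1$, a contradiction. Therefore, $v^1$ solves Eq. (1) with $j$ owned by Max, and $v^+=v^1$.

The remaining case follows by reversing the inequalities. ∎

**Proof of Thm 4.1.** The coin of a two-action state $j$ can be split into three outcomes: Max with probability $2p_j-1$, Max with probability $1-p_j$, and Min with probability $1-p_j$. Condition on all other states. By Lemma A.1, replacing the last two outcomes by the two restrictions preserves the distribution of the value vector.

The states remain independent after this replacement. Applying it to each two-action state in turn produces the reference MDP. ∎

**Proof of Cor 4.2.** Puncturing only decreases entries of the transition matrices, so the result is an arena. For each fixed $\tau$, Thm 4.1 shows that $u(\tau)$ and $\bar u(\tau)$ have the same distribution. Whether $j$ is tied depends only on the value vector. Both probability spaces are finite, so we may exchange expectation with a nonnegative sum over $\tau$:

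$$
\mathbb E[X]=\sum_{j\ne i}\sum_{\tau\in\mathbb R}\mathbb P[j\text{ is tied at }u(\tau)]
=\sum_{j\ne i}\sum_{\tau\in\mathbb R}\mathbb P[j\text{ is tied at }\bar u(\tau)]=\mathbb E[\bar X].\qquad∎
$$

## B Derivation of Thm 5.1

### B.1 Preliminary

We arrange the following conditions for every profile $\sigma$.

- **(G1)** Every unused action has $\Delta_b^\sigma\ne0$.
- **(G2)** For each punctured state $i$, consider the unused actions at the other states. None of their slack functions is identically zero, and no two have a common zero.

Both conditions pass to subarenas.

The slack $\Delta_b^\sigma$ is a linear form in the rewards. Its coefficient is one on $r_b$ and zero on every other unused reward. Write $\Delta_b^\sigma(\tau)=\alpha_b+\beta_b\tau$. The form $\alpha_b$ has the same property, and $\beta_b$ does not depend on the rewards. Thus, (G1) and (G2) hold when finitely many nonzero linear forms do not vanish:

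$$
\Delta_b^\sigma,\qquad\alpha_b,\qquad\alpha_b\beta_c-\alpha_c\beta_b\quad(b\ne c,\ \beta_b\beta_c\ne0).
$$

Number the actions $1,\dots,m$ and replace $r_a$ by $r_a+\varepsilon^a$. Each of these forms becomes a nonzero polynomial in $\varepsilon$, so the conditions hold for all small $\varepsilon>0$. A profile that is optimal for all small $\varepsilon$ is also optimal at zero, by continuity of the slacks.

The algorithm compares linear forms in the rewards, and it can do so lexicographically in $\varepsilon$. Only finitely many comparisons are possible over all ownerships. One real $\varepsilon$, independent of the coins, therefore reproduces them all. We fix this value for the analysis.

Each step inverts a constant number of $n\times n$ matrices and forms $O(m)$ slacks, each involving at most $n+1$ rewards. This costs $O(mn^2)$ operations. All coefficients are ratios of polynomial-length determinants of the input data.

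### B.2 Correctness

**Lemma B.1.** *Suppose that $\sigma$ is optimal before $b\in A_i$ is inserted. The insertion ends with an optimal profile after at most $1+X$ switches, where $X$ refers to the current subarena punctured at $i$.*

*Proof.* We treat $s_i=1$. For $s_i=-1$, the same argument runs in the direction of decreasing $\tau$. If $\Delta_b^\sigma<0$, the profile remains optimal. By (G1), we may therefore assume $\Delta_b^\sigma>0$.

Each profile is optimal in the punctured game on a closed, possibly empty, interval of $\tau$. These finitely many intervals cover $\mathbb R$, so $u$ is continuous and piecewise affine. For $a\in A_i$, define

$$
g_a(\tau):=Q_a(u(\tau))-\tau.
$$

Its slopes have the form $P_ah^{\sigma',i}-1$. They are negative, since returning to $i$ with probability one would contradict the spectral radius assumption.

Let $\tau_0$ be the old value of $i$. Then $u(\tau_0)$ is the old value vector. Hence $g_a(\tau_0)\le0$ for the old actions, while $g_b(\tau_0)>0$. Let $\tau_1>\tau_0$ be the zero of $g_b$. The old actions satisfy $g_a(\tau_1)<0$, so $u(\tau_1)$ is the new value vector.

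We claim that, whenever Step 2 begins, $\tau<\tau_1$ and $\sigma$ is optimal in the punctured game on some interval $[\tau,\tau+\delta]$ with $\delta>0$. Initially, this follows from (G1).

Under this claim, the decreasing affine function $t\mapsto Q_b(u^\sigma(t))-t$ is positive at $\tau$. Its zero is $v_i^\sigma$, and thus $v_i^\sigma>\tau$. There are two cases.

**No slack vanishes in $(\tau,v_i^\sigma)$.** The profile remains optimal up to $v_i^\sigma$, where $g_b$ vanishes. Therefore, $v_i^\sigma=\tau_1$ and $v^\sigma=u(\tau_1)$, as required.

**The first zero is $\tau'\in(\tau,v_i^\sigma)$.** The profile is optimal at $\tau'$, and $g_b(\tau')>0$, so $\tau'<\tau_1$. By (G2), exactly one unused action $c\in A_j$ has zero slack there. Thus, exactly two profiles of the punctured game are optimal at $\tau'$.

The slack of $c$ changes sign, so $\sigma$ is not optimal to the right of $\tau'$. Some profile is optimal on an interval $[\tau',\tau'+\delta']$ with $\delta'>0$. It must be the profile obtained by switching to $c$, which preserves the claim.

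State $j$ is tied at $u(\tau')$. This also holds when Min owns $j$, because it then has only two actions. Since $\tau$ strictly increases, different executions of Step 3 use different pairs counted by $X$. Each profile is optimal on an interval and hence is never revisited, so the insertion terminates. ∎

### B.3 Main derivation

**Lemma B.2.** *For every punctured subarena and every realization of its reference MDP, each state is tied at no more than $2K-1$ values of $\tau$.*

*Proof.* In a maximizing MDP, $\bar u(\tau)$ is the coordinatewise maximum of $u^\sigma(\tau)$ over the permitted profiles. Consequently, each $Q_a(\bar u(\tau))$, and each $\bar u_j(\tau)$ with $j\ne i$, is convex. Its slopes belong to the set in Eq. (2), so it has at most $K-1$ breakpoints.

**State $j$ keeps all its actions.** Suppose that it is tied at $\tau'$. Choose $\sigma$ that is optimal on an interval $[\tau'-\delta,\tau']$ with $\delta>0$. Some unused $c\in A_j$ has zero slack at $\tau'$. This slack is nonpositive to the left and is not identically zero, so it is positive to the right. For $\tau>\tau'$,

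$$
\bar u_j(\tau)\ge Q_c(\bar u(\tau))\ge Q_c(u^\sigma(\tau))>u_j^\sigma(\tau).
$$

Thus, $\tau'$ is a breakpoint of $\bar u_j$, and there are at most $K-1$ ties.

**State $j$ keeps one of its two actions.** Its ties are the zeros of $Q_{a_0}(\bar u(\tau))-Q_{a_1}(\bar u(\tau))$. This function has at most $2K-1$ affine pieces. Wherever one profile is optimal, the function equals a slack of that profile up to sign. By (G2), it vanishes on no interval. Each piece therefore contains at most one zero. ∎

**Proof of Thm 5.1.** Correctness and cost follow from Appxs. B.1 and B.2. The insertion order is fixed, so every subarena is independent of the coins, and its coins are one-sided. By Lemma B.1, Cor 4.2, and Lemma B.2, the expected number of switches in one insertion is at most

$$
1+\mathbb E[\bar X]\le1+(n-1)(2K-1)\le2nK.
$$

There are fewer than $m$ insertions, which proves the first bound.

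For fair coins, consider the $k$-th insertion, at state $i$. The punctured subarena has $k-1$ two-action states, and its reference MDP permits only one profile. Its value is affine in $\tau$, so $\bar X\le k-1$ by (G2).

Neither $X$ nor the nonzero slack tested in Step 1 depends on $s_i$. Conditionally on the other coins, the insertion therefore makes no switch with probability $1/2$. Its expected number of switches is at most $k/2$. Summing over $k\le n$ gives $n(n+1)/4$. ∎

## C Derivation of Thm 5.3 and Prop 5.5

Let $D=2M-1$. A *triangle* has nodes $(l,j)$ for $0\le j\le l\le D$, with root $(0,0)$. For $l<D$, node $(l,j)$ moves to $(l+1,j)$ or $(l+1,j+1)$. The first $M$ bottom nodes are called exit $a$, and the remaining $M$ are called exit $b$.

**Lemma C.1.** *Suppose that a player owns each node independently with probability at least $1/2+\epsilon$. With probability at least $1-2e^{-2D\epsilon^2}$, that player can force either chosen exit from the root.*

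*Proof.* Mark the nodes from which the player can force exit $a$, and reveal the owners from the bottom upward. On each level, the marked nodes form a prefix.

While both marked and unmarked nodes remain, exactly one node on the next level has successors of both kinds. If the player owns it, the number of unmarked nodes decreases by one. Otherwise, the number of marked nodes decreases by one.

Both numbers start at $M$. The root is therefore marked exactly when the player wins $M$ of these independent tosses before losing $M$. This is a majority of $D$ tosses, so Hoeffding's inequality bounds the failure probability by $e^{-2D\epsilon^2}$. The same argument applies to exit $b$. ∎

**Proof of Thm 5.3.** We may assume that every state of the given game has exactly two actions. To achieve this, replace all choices by binary trees of a common depth, repeating actions at the leaves when necessary.

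Replace each state by a triangle. Each bottom node has a single action, which copies the corresponding original action and leads to the roots of its successors. Moves within a triangle have reward zero. For parity games, all nodes of a triangle inherit the original priority.

Use bias $p$ in Max's triangles and $q$ in Min's triangles. Set $\epsilon:=\min(p-1/2,1/2-q)$, and take the least odd $D\ge\ln(4n)/(2\epsilon^2)$. By Lemma C.1, with probability at least $1/2$, every original owner can force both exits of the corresponding triangle. This event is checked by backward induction. Resample until it holds, and run the assumed algorithm. Conditioning at most doubles its expected time.

Given a player's optimal positional strategy in the new game, select in each of that player's triangles an exit consistent with the strategy. This defines a strategy in the original game. Against it, every original counterstrategy can be reproduced in the new game: the opponent steers to the selected exit in the player's triangles and forces the desired exit in the others.

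Each original step becomes $D+1$ steps. The extracted strategy therefore guarantees $D+1$ times the new mean-payoff value, or the same parity outcome. This holds for both players, so both extracted strategies are optimal. ∎

**Proof of Prop 5.5.** Consider circuits over addition, rational scaling, maximum, and minimum that map a cube into itself. Finding a point with fixed-point residual at most $2^{-k}$, with $k$ given in unary, is PPAD-hard [14]. Rescale the cube to lie in the unit ball, and clip the input to that cube. The circuit becomes a network of the form (3) with $s=(1,\dots,1)$, and $\Pi$ acts as the identity on its range.

A neuron with input $\alpha-\beta$, followed by adding $\beta$, computes $\max(\alpha,\beta)$ or $\min(\alpha,\beta)$. A triangle is therefore a subnetwork. On the event of Lemma C.1, it computes the maximum of its two inputs if $p>1/2$, and their minimum if $p<1/2$.

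Either operation implements a ReLU, because $\max(z,0)=-\min(-z,0)$. Replace each neuron by a triangle of depth $O(\log n)$. With probability at least $1/2$, the resulting random network computes exactly the original function. As above, the required event is checkable, which completes the reduction. ∎

## D Derivation of Thm 5.4

### D.1 Algorithm

Replace the two branches $0$ and $z_j$ of neuron $j$ by $\beta_{j0}$ and $z_j+\beta_{j1}$. Also perturb each coordinate of $c$. Draw these $2n+d$ numbers independently and uniformly from $G$ equally spaced points in $[0,\eta]$, where $G$ is the least power of two that is at least $6n^2d\,4^n$.

Errors are amplified by at most $2^{\mathrm{poly}(L)}$ through the network. We can thus choose $\eta=2^{-\mathrm{poly}(L,k)}$ so that, for every $s$, the perturbed map $\tilde f_s$ is uniformly within $2^{-k-1}$ of $f_s$.

A pattern $\sigma\in\{0,1\}^n$ fixes one branch of every neuron. It gives an affine output $J_\sigma x+a_\sigma$ and affine slacks $\Delta_j^\sigma(x)$, defined as the unused branch minus the used branch. None of these depends on $s$. Define the cell

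$$
R_\sigma:=\{x:s_j\Delta_j^\sigma(x)\le0\text{ for all }j\}.
$$

By induction over the neurons, $x\in R_\sigma$ exactly when $\sigma$ selects, at every neuron, a branch attaining its true output. Hence $\tilde f_s(x)=J_\sigma x+a_\sigma$ on $R_\sigma$. Moreover, the patterns whose cells contain a given $x$ form a nonempty subcube.

Call $t$ *regular* for $\sigma$ if $\det(I-tJ_\sigma)\ne0$. There are at most $d$ irregular values, and zero is regular. For regular $t$, set

$$
x^\sigma(t):=t(I-tJ_\sigma)^{-1}a_\sigma.
$$

Each $\Delta_j^\sigma(x^\sigma(t))$ is a polynomial of degree at most $d$ divided by $\det(I-tJ_\sigma)$.

A pattern is *feasible* if some regular $t\in[0,1]$ satisfies $x^\sigma(t)\in R_\sigma$ and $\|x^\sigma(t)\|_2\le1$. It is *terminal* if such a $t$ also satisfies $t=1$ or $\|x^\sigma(t)\|_2=1$. Both properties are sign conditions on $O(n)$ univariate polynomials of degree at most $2d$, with coefficients of polynomial length. Real root isolation decides them, and approximates a witnessing point to any requested number of bits, in polynomial time [7].

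The algorithm starts from a pattern whose cell contains zero. It performs breadth-first search through the feasible patterns, changing one bit at a time, until it finds a terminal pattern. If the search ends without one, it redraws the perturbations.

At a terminal point, $x=t\tilde f_s(x)$ and either $t=1$ or $\|x\|_2=1$. In both cases, $x=\Pi(\tilde f_s(x))$. Since $\Pi$ is nonexpansive and $f_s$ is $2^{\mathrm{poly}(L)}$-Lipschitz, approximating $x$ to polynomially many bits gives the required residual.

### D.2 Nondegeneracy

Let $E$ be the event that every pattern satisfies both of the following.

1. For each irregular real $t$, the vector $a_\sigma$ is outside the range of $I-tJ_\sigma$.
2. No slack vanishes identically along $x^\sigma(t)$, and no two slacks have a common regular zero.

This event does not involve $s$.

**Lemma D.1.** $\mathbb P[E^c]\le2^{-n-1}$.

*Proof.* Fix $\sigma$. The matrix $J_\sigma$ does not depend on the perturbations. The perturbation of $c$ places $a_\sigma$ in a given proper subspace with probability at most $1/G$. Condition 1 thus fails with probability at most $d/G$.

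Next, condition on the perturbations of $c$ and of the used branches. They determine the curve $x^\sigma$. The perturbation of each unused branch adds an independent constant to its own slack only.

A given slack is identically zero with probability at most $1/G$. Otherwise, it has at most $d$ zeros, and another given slack vanishes at one of them with probability at most $d/G$. Condition 2 therefore fails with probability at most $(n+n^2d)/G$.

A union bound over all patterns gives $3n^2d\,2^n/G\le2^{-n-1}$. ∎

**Lemma D.2.** *On $E$, the search finds a terminal pattern for every $s$.*

*Proof.* Let $B$ be the closed unit ball, and define

$$
\Gamma:=\{(x,t)\in B\times[0,1]:x=t\tilde f_s(x)\}.
$$

By Condition 1, if $(x,t)\in\Gamma$ and $x\in R_\sigma$, then $t$ is regular and $x=x^\sigma(t)$.

Suppose that the search ends without a terminal pattern. Let $\Gamma_1$ consist of the points of $\Gamma$ in visited cells, and let $\Gamma_2$ consist of those in unvisited cells. Both sets are compact. They are disjoint, because the patterns containing any point of $\Gamma$ are all feasible and form a connected subcube. Moreover, $\Gamma_1$ contains $(0,0)$ and lies in $\{\|x\|_2<1,\ t<1\}$.

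Now consider

$$
\Gamma':=\{(x,t)\in B\times[0,1]:x=\Pi(t\tilde f_s(x))\}.
$$

Every point of $\Gamma'\setminus\Gamma$ has $\|x\|_2=1$. Hence $\Gamma_1$ is both open and closed in $\Gamma'$.

Browder's theorem [8] states that, for a continuous map $F:B\times[0,1]\to B$, the set $\{(x,t):F(x,t)=x\}$ has a connected component meeting both $t=0$ and $t=1$. The only point of $\Gamma'$ with $t=0$ is $(0,0)$. That component must therefore lie in $\Gamma_1$, a contradiction. ∎

### D.3 Main derivation

Condition on perturbations in $E$, and fix $\sigma$. The slacks have at most $nd$ regular zeros in total, and there are at most $d$ irregular values. Removing these points from $[0,1]$ leaves at most $nd+d+1$ intervals.

On each interval, all slacks have constant nonzero signs, so exactly one $s$ satisfies the cell inequalities. At each regular zero, exactly two sign vectors do. Thus, $\sigma$ is feasible for at most $3nd+d+1\le5nd$ sign vectors, and

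$$
\mathbb E_s[\#\{\text{feasible patterns}\}]
=2^{-n}\sum_{\sigma\in\{0,1\}^n}\#\{s:\sigma\text{ is feasible for }s\}\le5nd.
$$

Outside $E$, there are at most $2^n$ feasible patterns. By Lemma D.1, this contributes at most $1/2$ to the expectation.

For each fixed $s$, the rounds are independent, and each succeeds with probability at least $1/2$ by Lemmas D.1 and D.2. The expected total number of visited patterns is therefore at most $2(5nd+1/2)=10nd+1$. Each visit requires $n$ feasibility tests and one terminal test, all of which take polynomial time. ∎
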